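# Trading a Fraction of a Decibel for Finite Communication: Inference on Bounded-Degree Trees by Informative Dither

Claude

*Autonomous unpublished manuscript*

## Abstract

Let binary hidden variables form a Markov process on a tree of bounded degree, and let every node observe its own variable in independent Gaussian noise, with signal-to-noise ratio (SNR) bounded below. We ask how many bits neighbors must exchange to decide as well as a central processor whose SNRs are smaller by a factor $1-\varepsilon$. For bounded couplings, messages of $\frac12\log_2(1/\varepsilon)+O(1)$ bits suffice, whatever the size of the tree: neither the word error rate nor the error rate of any node exceeds this benchmark. The leading term is optimal for word errors. For arbitrary couplings, hard constraints included, an interactive protocol comes within a factor $1+\eta$ of all these error rates. Its expected number of bits on every link is bounded independently of the size of the tree and of the prior. Both results use a dither drawn from the observations, which makes every rounded message an exact log-likelihood ratio.

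## 1 Introduction

On a tree-structured model, Belief Propagation (BP) finds the maximum a-posteriori (MAP) and maximum posterior-marginal (MPM) assignments by passing real numbers between neighbors [1]. A network of sensors can pass only bits. Kreidl and Willsky [2] asked how far the resulting loss in decision performance can be avoided by designing the processing rules for the communication constraint. For a single pass of one-bit messages, they gave an offline algorithm that improves the rules one node at a time. It carries no bound on the loss that remains.

Allowing a few more bits does not obviously help. Perturbation bounds for rounded messages stay small on deep trees only when the recursion contracts [3]. Stochastic BP uses short messages, but is exact only in the limit of many iterations [4]. There are also impossibility results for one-way protocols. On a regular tree observed at its leaves, no fixed alphabet reaches the reconstruction threshold of BP [5]. When all nodes share one hidden variable, one-bit messages turn exponential error decay into subexponential decay, on chains [6] and on regular trees [7].

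We show that, on bounded-degree trees with two-way links and a Gaussian observation at every node, the cost of finite communication can be paid with an arbitrarily small fraction of the SNR. Each node sets aside a small part of its observation and uses it to dither the messages it is about to receive. The rounding error then equals the log-likelihood ratio of the rounding outcome itself. The network therefore runs *exact* BP on data that include a slightly attenuated copy of every observation, and there is no error to propagate.

With finite couplings, this gives fixed-length messages and no loss relative to the attenuated centralized problem (Theorem 1). With arbitrary couplings, messages can be as large as the network. We show that they can be evaluated on demand, giving exact posterior samples at bounded expected cost on every link (Theorem 2). The guarantees hold at each node separately and are relative, so they remain meaningful when centralized error rates are exponentially small. We know of no earlier guarantee of this kind that is uniform over trees and priors.

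Section 2 defines the benchmarks and the communication model. Section 3 presents the algorithms and results, with examples. Section 4 covers limitations and related ideas. All proofs are in the Appendix.

## 2 Problem Formulation

The network is a tree on nodes $1,\dots,N$ with root $1$ and maximum degree at most $\Delta\ge1$. Node $n$ has children $\chi(n)$ and, unless it is the root, a parent $\pi(n)$. Logarithms are natural unless marked. A log-likelihood ratio (LLR) compares the value $1$ with the value $0$.

**Assumption 1** *The hidden process $X\in\{0,1\}^N$ has law $p(x)=p(x_1)\prod_{n>1}p(x_n|x_{\pi(n)})$, and each $X_n$ takes both values with positive probability. Node $n$ observes $Y_n=\beta_nX_n+W_n$, where $\beta_n\ge\beta>0$ and the $W_n$ are standard normal, independent of each other and of $X$.*

Transition probabilities may be asymmetric, may vary across edges and may vanish. For the edge above $n$, write
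$$a_n=\Pr[X_n=1\mid X_{\pi(n)}=1],\qquad b_n=\Pr[X_n=1\mid X_{\pi(n)}=0].$$
Its *coupling* is
$$\kappa_n=\left|\log\frac{a_n(1-b_n)}{b_n(1-a_n)}\right|\in[0,\infty],$$
which does not depend on the choice of root.

### 2.1 Decision-Theoretic Benchmarks

For $0\le\varepsilon<1$, let $V$ be distributed like $Y$, but with each $\beta_n$ replaced by $\sqrt{1-\varepsilon}\,\beta_n$. The centralized MAP and MPM strategies for $V$ attain
$$\bar J_{\rm word}(\varepsilon)=\min_\gamma\Pr[\gamma(V)\ne X],\qquad \bar J_n(\varepsilon)=\min_\gamma\Pr[\gamma(V)\ne X_n].$$
For instance, $\varepsilon=0.1$ is an attenuation of $0.46$ dB.

### 2.2 Network Communication Constraints

Neighbors exchange prefix-free bit strings, after which each node $n$ outputs a decision $U_n$. The cost of an edge counts all bits sent along it in both directions. Timing carries no information.

Nodes have private randomness and exact arithmetic, but no shared randomness. Each knows its own $\beta_n$, the pairwise prior marginals on its edges and the global design constants. Unlike in [2], a message need not be the sender's decision.

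## 3 Summary of Main Results

Fix $\varepsilon\in(0,1)$. The BP messages will lie on the grid $\delta\mathbb Z$, where
$$\delta=\min\left\{1,\ \tfrac34\,\beta\sqrt{\varepsilon/(\Delta+1)}\right\}.\tag{1}$$
Two models from [2] illustrate the results.

*Example 1:* Let each edge weight disagreement by $\alpha=0.1$ relative to agreement, so that $\kappa_n=\log100$. Take $\beta=1$ and $\varepsilon=0.1$. On every tree of degree at most nine, Theorem 1 attains $\bar J_{\rm word}(0.1)$ or better with eight bits per edge.

*Example 2:* Let $X$ be all zeros or all ones with equal probability, and let $\beta_n=\beta$. All couplings are infinite, and BP messages grow linearly with subtree size. With $\Phi$ the standard normal distribution function, Theorem 2 gives word error at most $(1+\eta)\,\Phi\big(-\frac\beta2\sqrt{(1-\varepsilon)N}\big)$. The expected cost of each edge is bounded independently of $N$.

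### 3.1 Informative Dither

A *dither* for a bit $B$ is a random variable $D$ whose conditional density given $B$ is
$$\frac{e^{(2B-1)d}}{2\sinh(\delta/2)},\qquad |d|<\delta/2 .$$
It defines the rounding map $R(u)=\delta\lfloor (u+D)/\delta+1/2\rfloor$. This map is nondecreasing and satisfies $|R(u)-u|<\delta$.

**Lemma 1** *For every $u\in\mathbb R$ and $m\in\delta\mathbb Z$,*
$$\Pr[R(u)=m\mid B=1]=e^{m-u}\,\Pr[R(u)=m\mid B=0].$$
*In particular, $E[e^{-R(u)}\mid B=1]=e^{-u}$.*

Suppose $u$ is the LLR of some data that are conditionally independent of $D$. The rounding outcome adds exactly $m-u$ to the evidence, so the total is $m$.

A *probe* for $B$ is a bit that equals $B$ with probability $e^\delta/(1+e^\delta)$, whichever value $B$ takes.

**Lemma 2** *Under Assumption 1, node $n$ can turn $Y_n$ into the attenuated observation $V_n$ and $\Delta+1$ probes for $X_n$, all conditionally independent given $X$. Any node holding a probe can turn it into a dither for the same bit.*

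A node therefore supplies a neighbor with a dither by sending it one bit.

### 3.2 Fixed-Length Message-Passing Algorithm

Let $O_n$ consist of $V_n$ and possibly one retained probe, and let $h_n$ be its LLR about $X_n$. Each non-root node $n$ receives a fresh probe from its parent. From it, the node forms a dither $D_n$ for $X_{\pi(n)}$, with rounding map $R_n$. From the leaves to the root, define
$$\phi_n=h_n+\sum_{c\in\chi(n)}M_c,\qquad M_n=R_n\big(F_n(\phi_n)\big),\qquad F_n(\phi)=\log\frac{a_ne^\phi+(1-a_n)}{b_ne^\phi+(1-b_n)}.\tag{2}$$
This is the sum-product version. The max-product version replaces the two sums in $F_n$ by maxima. Let $Z$ collect all the $O_n$ and $M_n$.

**Lemma 3** *Let Assumption 1 hold, and put $\tilde h_n=h_n+\sum_{c\in\chi(n)}\big(M_c-F_c(\phi_c)\big)$. In either version,*
$$p(x|Z)\propto p(x)\exp\Big(\sum_nx_n\tilde h_n\Big),\qquad \phi_n=\tilde h_n+\sum_{c\in\chi(n)}F_c(\phi_c).\tag{3}$$
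*In the sum-product version, the posterior is Markov on the tree, with*
$$p(x_1|Z)\propto p(x_1)e^{x_1\phi_1},\qquad p(x_n|x_{\pi(n)},Z)\propto p(x_n|x_{\pi(n)})e^{x_n\phi_n},\tag{4}$$
*and, for $x\in\{0,1\}$,*
$$E[e^{(1-2x)\phi_n}\mid X_n=x]=1,\qquad E[e^{(1-2x)M_n}\mid X_{\pi(n)}=x]=1.\tag{5}$$

By (3), the rounded recursion is unrounded BP for the posterior given $Z$. Since $Z$ contains $V$, optimal decisions given $Z$ are at least as good as the benchmarks.

**Assumption 2** *Every coupling $\kappa_n$ is finite.*

**Theorem 1** *Let Assumptions 1 and 2 hold. On the edge above $n$, use an alphabet of $\lceil\kappa_n/\delta\rceil+2$ symbols.*

*(a) With one symbol and two further bits per edge, the network attains $\Pr[U\ne X]\le\bar J_{\rm word}(\varepsilon)$.*

*(b) With one symbol and one further bit in each direction of each edge, every node $n$ obtains the exact posterior of $X_n$ given data $Z^{(n)}$ that contain $V$. In particular, $\Pr[U_n\ne X_n]\le\bar J_n(\varepsilon)$ for all $n$.*

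For fixed $\beta$, $\Delta$ and coupling bound, part (a) uses $\frac12\log_2(1/\varepsilon)+O(1)$ bits per edge. Two nodes already need that many, even with unrestricted interaction.

**Proposition 1** *Let $N=2$ and $\beta_1=\beta_2=\beta$. Let $p(x)$ be proportional to $1$ if $x_1=x_2$ and to $\alpha\in(0,1)$ otherwise. A protocol that always exchanges at most $B$ bits and attains $\Pr[U\ne X]\le\bar J_{\rm word}(\varepsilon)$ has $B\ge\frac12\log_2(1/\varepsilon)-O_{\alpha,\beta}(1)$.*

The construction also covers models with cycles that can be grouped into a tree of small clusters, such as strips of a lattice.

**Proposition 2** *Keep the observation model of Assumption 1. Partition the nodes into clusters $C_i$ of size at most $w$, each acting as one processor, and join the clusters in a tree of degree at most $\Delta$. Suppose that $p(x)\propto\prod_{ij}\psi_{ij}(x_{C_i},x_{C_j})$ over the edges of this tree, with $1\le\psi_{ij}\le e^\kappa$. Then the error bounds of Theorem 1 are attained with $O_w\big(\log(2+\kappa)+\log(2+\Delta/(\varepsilon\beta^2))\big)$ bits per edge.*

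### 3.3 On-Demand Message-Passing Algorithm

We now drop Assumption 2. The sum-product recursion (2) still defines the $M_n$, but a large message is not sent outright. Its recipient asks about it only as needed.

Include one retained probe in every $O_n$. Relabel states, from the root down, so that $a_n\ge b_n$. Then $a_n>0$, and $F_n$ is nondecreasing and 1-Lipschitz with $F_n(0)=0$. Let $K$ be the least multiple of $\delta$ such that
$$e^{-K/4}\le\delta^3/(500\Delta).\tag{6}$$
Call a non-root node $c$ *high* if $M_c>K$, *low* if $M_c<-K$, and *moderate* otherwise. Its *status* is this label, together with $M_c$ if it is moderate.

For a grid value $k>K$, the *positive request* $(c,k)$ asks a high child $c$ whether $M_c\ge k$. A *negative request* asks a low child whether $M_c\le-k$. Answers are stored, so no request is sent twice. A node that knows its children's statuses has two routines, which call each other down the tree.

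**Test$(n,k)$** decides whether $M_n\ge k$, for $k\in\delta\mathbb Z$. This holds exactly when $F_n(\phi_n)\ge k-\delta/2-D_n$. If the right side lies outside $(F_n(-\infty),F_n(\infty))$, the answer is immediate. Otherwise run Compare$(n,\tau)$ with $\tau=F_n^{-1}(k-\delta/2-D_n)$. A positive request is answered by Test$(n,k)$, and a negative request by negating Test$(n,-k+\delta)$.

**Compare$(n,\tau)$** decides whether $\phi_n>\tau$.

1. If all children are moderate, $\phi_n$ is known.
2. Suppose exactly one child $c$ is not moderate, and it is high. Let $k$ be the least grid value with $h_n+k+\sum_{c'\ne c}M_{c'}>\tau$. If $k\le K$, answer yes. Otherwise request the levels $K+\delta,K+2\delta,\dots,k-K$ (if there are any) and then $k$, stopping at the first no. Answer yes if every reply is yes. A low child is treated symmetrically.
3. Suppose two or more children are not moderate, and call these *open*. For every child, set $z_c$ to $M_c$ clipped to $[-K,K]$. Repeat the following step.
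   - If $h_n+\sum_cz_c<\tau$, ask an open high child whether $M_c\ge z_c+\delta$. On yes, increase $z_c$ by $\delta$. On no, close $c$, since now $z_c=M_c$.
   - If $h_n+\sum_cz_c>\tau$, act symmetrically on an open low child.

   Stop when no open child of the required kind remains, and answer according to the sign of $h_n+\sum_cz_c-\tau$.

Case 3 terminates because the messages are finite. It is correct because, when it stops, the unresolved children can only move the sum further from $\tau$. Every threshold used involves a continuous dither or a logistic variable, so ties have probability zero and are ignored.

For an integer $T\ge1$, the protocol distributes the probes and then makes two passes.

- *Upward pass at node $n\ne1$:* after hearing from all children, run Test$(n,k)$ for $k=-K,-K+\delta,\dots,K+\delta$ and send the resulting status to the parent.
- *Downward pass at node $n$:* for each of the parent's $T$ sampled values $x$, draw a fresh standard logistic variable $\Lambda$ and set $\tau=\Lambda-\log\big(p(1|x)/p(0|x)\big)$. The node's sampled value is $\mathbf 1\{\phi_n>\tau\}$, found by Compare when $\tau$ is finite. Send the $T$ values to each child. The root uses its prior in place of $p(\cdot|x)$.

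**Theorem 2** *Let Assumption 1 hold, with no restriction on the couplings. There is an absolute constant $C$ for which the following hold.*

*(a) The protocol produces $T$ conditionally independent exact samples from $p(x|Z)$, where $Z$ contains $V$. Each node learns its own coordinate of each sample. The expected cost of every edge is at most*
$$T+C\,\delta^{-1}\log^2(2\Delta T/\delta).$$

*(b) For $0<\eta\le1$, the network can produce decisions $U$ and $U'$ with*
$$\Pr[U\ne X]\le(1+\eta)\bar J_{\rm word}(\varepsilon),\qquad \Pr[U'_n\ne X_n]\le(1+\eta)\bar J_n(\varepsilon)\quad\text{for all }n.$$
*The expected cost of every edge is at most $C\big[\delta^{-1}\log^2(2\Delta/(\delta\eta))+\eta^{-2}\log(2/\eta)\big]$.*

Intuitively, a request travels far only if its answer remains decisive despite all the evidence along the way. The retained probes make this geometrically unlikely in the distance traveled. An edge has only one ancestor at each distance, so the demands on it are summable.

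## 4 Discussion

Our approach follows [2] in measuring loss by decisions and in designing rules for the constraint. It does not solve the one-bit optimization problem posed there. It shows that, on trees, a constant-factor increase in expected communication and a small SNR margin replace offline optimization with a global guarantee.

The restrictions matter. Every node must be observed and links must be two-way, and Theorem 2 bounds expected rather than worst-case cost. This is why the impossibility results [5]–[7] do not apply. We have not optimized the constants or the dependence on $\varepsilon$ and $\eta$ in Theorem 2. We do not know whether its dependence on $\Delta$, or its SNR margin, can be removed.

The closest earlier positive result is the quantized BP of Jain, Koehler, Liu and Mossel [5]. For the symmetric model on a regular tree, it achieves nontrivial reconstruction within a polynomially small distance of the threshold. It needs no interior observations, whereas our results cover arbitrary priors and control the error rates themselves.

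Several ingredients come from other areas. Dithering with noise independent of the signal is classical [8]. Splitting a belief between nearby grid points gives a more informative experiment in Blackwell's sense [9]. That operation is used to compute bounds for partially observed control [10], polar codes [11], broadcasting on trees [12] and privacy accounting [13]. The rounding probabilities in Lemma 1 are those of this split. In those works the improved experiment is a device of analysis, while here the network realizes it from its own observations. Splitting a Gaussian observation into independent pieces is standard [14], as is evaluating a quantity only as far as a random comparison requires [15].

## Appendix: Proofs

### A.1 Lemmas 1–3 and Theorem 1

*Proof of Lemma 1.* Let $I=(-\delta/2,\delta/2)$. Up to endpoints, $R(u)=m$ means $D\in I\cap(m-u+I)$. If this set is nonempty, it is an interval with midpoint $(m-u)/2$. Over such an interval, the integrals of $e^d$ and $e^{-d}$ have ratio $e^{m-u}$. For the last claim, multiply the identity by $e^{-m}$ and sum over $m$. ∎

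*Proof of Lemma 2.* Let $v\in\mathbb R^{\Delta+2}$ be the unit vector with first entry $\sqrt{1-\varepsilon}$ and all other entries $\sqrt{\varepsilon/(\Delta+1)}$. Let $G$ be a private standard normal vector. Given $X$, the vector $vY_n+(I-vv^{\mathsf T})G$ is normal with mean $v\beta_nX_n$ and identity covariance. Take its first entry as $V_n$.

Threshold each other entry at $z=\frac12\beta_n\sqrt{\varepsilon/(\Delta+1)}$. The resulting bit is correct with probability $\Phi(z)$. Comparing the Gaussian measures of a square and its inscribed disc gives $(2\Phi(z)-1)^2\ge1-e^{-z^2/2}$, that is, $4\Phi(z)\Phi(-z)\le e^{-z^2/2}$. Hence $\log(\Phi(z)/\Phi(-z))$ has derivative at least $4/\sqrt{2\pi}>3/2$, and its value is at least $3z/2\ge\delta$. An independent random flip reduces it to exactly $\delta$.

Given a probe $\xi$, draw $D$ on $(-\delta/2,\delta/2)$ with density proportional to $\sinh(\delta/2+(2\xi-1)d)$. Given $B=1$, the density of $D$ is proportional to
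$$e^\delta\sinh(\delta/2+d)+\sinh(\delta/2-d)=\tfrac12\big(e^{3\delta/2}-e^{-\delta/2}\big)e^d .$$
The case $B=0$ is symmetric. ∎

*Proof of Lemma 3.* Reveal all the $O_n$, and then the $M_n$ from the leaves upward. When $M_n$ is revealed, $F_n(\phi_n)$ is already determined. Given $X$, the dither $D_n$ is independent of everything revealed so far. By Lemma 1, revealing $M_n$ multiplies the likelihood of $x$ by
$$\exp\big(x_{\pi(n)}(M_n-F_n(\phi_n))\big)$$
times a factor free of $x$. This proves the first part of (3). The second part is the definition of $\tilde h_n$ rearranged. Summing out subtrees gives (4).

Apply the same factorization to the observations in the subtree of $n$ and the messages of the strict descendants of $n$. It shows that $\phi_n$ is the LLR of these data about $X_n$. Their LLR about $X_{\pi(n)}$ is then $F_n(\phi_n)$, and it becomes $M_n$ once $M_n$ is included. These LLRs are finite, which gives (5). ∎

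*Proof of Theorem 1.* In both versions, $e^{F_n}$ lies between $a_n/b_n$ and $(1-a_n)/(1-b_n)$. So $M_n$ lies in a known open interval of length $\kappa_n+2\delta$, which contains at most $\lceil\kappa_n/\delta\rceil+2$ grid points.

(a) Send one probe down each edge and run the max-product version upward. The root chooses $U_1$ to maximize $p(x_1)e^{x_1\phi_1}$. Each other node receives $U_{\pi(n)}$ and maximizes $p(x_n|U_{\pi(n)})e^{x_n\phi_n}$. By (3), this is dynamic programming for a mode of $p(x|Z)$, and $Z$ contains $V$.

(b) Send a distinct probe in each direction of each edge. In each direction, send the sum-product message (2), formed from the messages of the sender's other neighbors. The messages directed toward $n$ are exactly those of (2) for the tree rooted at $n$. Let $Z^{(n)}$ consist of these messages and $V$, and apply (4). ∎

### A.2 Propositions 1 and 2

*Proof of Proposition 1.* Constants here depend only on $\alpha$ and $\beta$. By fixing the private randomness, we may assume the protocol is deterministic. Let $s$ be the LLR of $Y_1$ and let $-t$ be the LLR of $Y_2$. The words $00,11,10,01$ have posterior weights $1,\ e^{s-t},\ \alpha e^s,\ \alpha e^{-t}$.

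Put $\sigma=\frac12\log(1/\alpha)$. On $[0,\sigma]^2$, each of the last two weights is at most each of the first two, and the density of $(s,t)$ is bounded below. For measurable $E\subseteq[0,\sigma]$, any fixed word is therefore suboptimal by a constant times $|s-t|$ on one of the two symmetric halves of $E\times E$. Its excess error over $E\times E$ is at least
$$c\iint_{E\times E}|s-t|\,ds\,dt\ge c|E|^3/4 .$$

The transcript and the two decisions partition the plane into at most $4\cdot2^B$ product sets. Their traces $E_j$ on the diagonal partition $[0,\sigma]$, and $E_j\times E_j$ lies in the $j$th set. By convexity,
$$\Pr[U\ne X]-\bar J_{\rm word}(0)\ge\frac c4\sum_j|E_j|^3\ge c'4^{-B}.$$
The laws of $(X,Y)$ and $(X,V)$ are within $O(\varepsilon)$ in total variation, so $\bar J_{\rm word}(\varepsilon)\le\bar J_{\rm word}(0)+O(\varepsilon)$. Hence $4^{-B}=O(\varepsilon)$. ∎

*Proof of Proposition 2.* Apply Lemma 2 with $2^w\Delta$ in place of $\Delta+1$. Let $\delta_0$ be the resulting value in (1), and put $g=\tanh(\delta_0/2)$.

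Fix a cluster $C_j$, a neighboring cluster and a state $s$ of $C_j$. Take a fresh probe from each node $i\in C_j$. Set $\sigma_i=1$ if it equals $s_i$, and $\sigma_i=-1$ otherwise. The product
$$\Pi=\prod_{i\in C_j}\tfrac12(1+\sigma_i/g)$$
has conditional mean $\mathbf 1\{X_{C_j}=s\}$ given $X$, and $|\Pi|\le g^{-w}$. Emit the bit $1$ with probability $\frac12+\frac16g^w(2\Pi-1)\in[0,1]$. This is a probe for $\mathbf 1\{X_{C_j}=s\}$ with parameter $\delta'=\log\frac{3+g^w}{3-g^w}$, and its law depends on $X$ only through that indicator.

Shift the sum- or max-product log-message $u(\cdot)$ sent to $C_j$ so that its coordinates lie in $[0,\kappa]$. Round each $u(s)$ to $M(s)\in\delta'\mathbb Z$, using the dither for $s$. By Lemma 1, the outcomes multiply the likelihood by $\exp\big(M(x_{C_j})-u(x_{C_j})\big)$, up to a factor free of $x$. As in Lemma 3, the rounded recursion is exact BP given $V$ and the messages directed toward the root. The proof of Theorem 1 now applies. Each edge carries $O(2^w\log(2+\kappa/\delta'))$ bits, which is within the stated bound. ∎

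### A.3 Theorem 2(a)

The downward pass samples from (4), so the samples are exact. It remains to bound the requests. Exchanging the labels $0$ and $1$ everywhere exchanges positive and negative requests, so it suffices to treat positive ones.

**Which levels are requested.** For $c\in\chi(n)$, put
$$S_c=\sum_{c'\in\chi(n)\setminus\{c\}}\min(M_{c'},K).$$
Define $\mathcal S_c\subset\delta\mathbb Z$ as $\{S_c\}\cup\{s\ge S_c+K\}$ if all siblings of $c$ are moderate, and as $\{s\ge S_c\}$ otherwise.

Let $t$ be the least grid value with $h_n+t>\tau$. Every positive request $(c,k)$ sent by Compare$(n,\tau)$ satisfies
$$t-k\in\mathcal S_c,\qquad K<k\le M_c+K.\tag{7}$$
To see this in case 2, note that the final level is $t-S_c$ and the others are at least $K$ smaller. Each level exceeds a known lower bound on $M_c$ by at most $K$. In case 3, we have $z_{c'}\ge\min(M_{c'},K)$ for every child throughout. Hence $h_n+(k-\delta)+S_c<\tau$, which gives $k\le t-S_c$. Also $k-\delta=z_c\le M_c$.

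**Lemma 4** *Let $c\in\chi(n)$. Conditionally on $X_n=1$,*
$$E\,e^{-(h_n+S_c)/2}\le1,\qquad E\sum_{s\in\mathcal S_c}e^{-(h_n+s)/4}\le\lambda:=1-\delta^2/32 .$$

*Proof.* Given $X_n=1$, the children's messages and $h_n$ are independent. For a child's message $M$ and $\theta\in\{\frac14,\frac12\}$, concavity and (6) give
$$e^{-\theta\min(M,K)}\le1-\theta+\theta e^{-M}.$$
By (5), the right side has mean $1$, so $Ee^{-\theta S_c}\le1$. Since $Ee^{-h_n}=1$, the first claim follows.

Again by (5),
$$E\big[e^{-\min(M,K)/4};\ |M|>K\big]\le e^{-K/4}+e^{-3K/4}\le2e^{-K/4}.$$
The sum of $e^{-s/4}$ over grid values $s\ge s_0$ is at most $(5/\delta)e^{-s_0/4}$. A union bound over siblings and (6) now give
$$E\sum_{s\in\mathcal S_c}e^{-s/4}\le1+\frac5\delta(1+2\Delta)e^{-K/4}\le1+\frac{\delta^2}{32}.$$
Finally, $V_n$ contributes a factor of at most $1$ to $Ee^{-h_n/4}$. The retained probe contributes $\cosh(\delta/4)/\cosh(\delta/2)\le1-\delta^2/16$. Multiplying the bounds proves the second claim. ∎

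**How far requests travel.** For a non-root node $n$ and $z\in\delta\mathbb Z$, let $H_n(z)=R_n(F_n(h_n+z))$. For a child $c$ of $n$, write $k\to k'$ if
$$H_n(k'+s-\delta)<k\le H_n(k'+s)\quad\text{for some }s\in\mathcal S_c .$$
In a comparison run by Test$(n,k)$, the value $t$ is the least $z$ with $H_n(z)\ge k$. So by (7), $k\to k'$ holds whenever that test sends $(c,k')$. The relation depends only on $h_n$, $D_n$ and the messages of the siblings of $c$.

Let $n_0,\dots,n_r$ be a downward path of non-root nodes. Let $\mathcal A_r(k_0,k)$ be the event that $X_{\pi(n_i)}=1$ for $0\le i\le r$ and that there is a chain $k_0\to k_1\to\dots\to k_r=k$ along the path.

**Lemma 5** $\Pr[\mathcal A_r(k_0,k)]\le\lambda^re^{(k_0-k)/4}$.

*Proof.* Condition on $X_{\pi(n)}=X_n=1$, and fix $h_n$ and $z$. Since $F_n$ is nondecreasing and 1-Lipschitz, $H_n(z)-H_n(z-\delta)\in\{0,\delta\}$. Therefore
$$\sum_{k\in\delta\mathbb Z}e^{-k/4}\,\mathbf 1\{H_n(z-\delta)<k\le H_n(z)\}=\left(\frac{e^{-H_n(z-\delta)}-e^{-H_n(z)}}{e^\delta-1}\right)^{1/4}.\tag{8}$$
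With $\rho=e^{-h_n-z}$, we have $e^{-F_n(h_n+z)}=G(\rho)$, where
$$G(\rho)=\frac{b_n+(1-b_n)\rho}{a_n+(1-a_n)\rho},\qquad G'(\rho)=\frac{a_n-b_n}{(a_n+(1-a_n)\rho)^2}\le\frac1{a_n}.$$
By Jensen's inequality and Lemma 1, the mean of (8) over $D_n$ is at most
$$\left(\frac{G(\rho e^\delta)-G(\rho)}{e^\delta-1}\right)^{1/4}\le(\rho/a_n)^{1/4}.$$
Sum over $z\in k'+\mathcal S_c$ and apply Lemma 4. Since $a_n^{3/4}\le1$,
$$a_n\sum_ke^{-k/4}\Pr[k\to k'\mid X_{\pi(n)}=X_n=1]\le\lambda e^{-k'/4}.\tag{9}$$

The hidden values required by $\mathcal A_r$ have probability at most $\prod_{i<r}a_{n_i}$. Given those values, the relations at different steps are independent, because they involve distinct observations, distinct dithers and disjoint side subtrees. Each has the conditional law used in (9). A union bound over chains and $r$ applications of (9) give
$$\sum_{k_0}e^{-k_0/4}\Pr[\mathcal A_r(k_0,k)]\le\lambda^re^{-k/4},$$
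which implies the claim. ∎

**Where requests start.** Call a positive request $(c,k)$ *aligned* if $X_{\pi(c)}=1$. An aligned request is *initial* unless its sender was answering another aligned request.

**Lemma 6** *With $A=12e^K/\delta+2T$, the probability that $(c,k)$ is sent and is initial is at most $Ae^{-(k-K)/3}$.*

*Proof.* Let $n=\pi(c)$ and $y=(k-K)/3>0$, and suppose Compare$(n,\tau)$ sends the request. We have $t\le\tau+\delta-h_n$ and $M_c\le\phi_n-h_n-S_c$. Hence (7) gives
$$3y\le\min(\tau,\phi_n)-h_n-S_c .$$
By Lemma 4, $\Pr[X_n=1,\ -h_n-S_c\ge2y]\le e^{-y}$. It remains to bound the probability that $X_n=1$ and that $n$ runs a comparison with $\min(\tau,\phi_n)\ge y$, other than to answer an aligned request.

*Comparisons run by tests.* A negative request leads to a test of level at most $-K$. Since $F_n(0)=0$, such a test has $\tau<0$ and can be ignored.

Any test with $\tau\ge y$ requires some grid value $j$ to satisfy $j-\delta/2-D_n\in[F_n(y),F_n(\infty))$. Let $q_x$ be the probability of this event given $X_{\pi(n)}=x$. The event is conditionally independent of $X_n$. If $b_n>0$, then
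$$F_n(\infty)-F_n(y)\le\log(1+e^{-y}/b_n)\le e^{-y}/b_n .$$
The dither has density at most $2/\delta$ on an interval of length $\delta$. So $b_nq_x\le2e^{-y}/\delta$, and this also holds when $b_n=0$.

The case $X_{\pi(n)}=0$, $X_n=1$ therefore contributes at most $b_nq_0\le2e^{-y}/\delta$.

When $X_{\pi(n)}=1$, only the tests of the upward pass remain. Their levels are at most $K+\delta$, so $\tau\ge y$ forces $F_n(y)\le K+1$. This implies $a_n\le e^{K+1}(b_n+e^{-y})$. The contribution is at most
$$a_nq_1\le e^{K+1}(2/\delta+1)e^{-y}\le9e^{K-y}/\delta .$$

*Comparisons run for sampling.* Let $X'$ be one sample. The pair $(X',Z)$ has the law of $(X,Z)$, and $\phi_n$ is a function of $Z$. So (5) gives
$$\Pr[X'_n=0,\ \phi_n\ge y]\le e^{-y}.$$
Next, condition on $Z$ and on the parent's sampled value $x$, and let $o=p(1|x)/p(0|x)$. A comparison is run only if $0<o<\infty$. Then
$$\Pr[y\le\tau<\phi_n]\le\Pr[\tau\ge y]\,\Pr[\tau<\phi_n]=\frac{\Pr[\tau<\phi_n]}{1+oe^y}.$$
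Averaging over $Z$ given $x$ turns the numerator into $p(1|x)\le o$, so this probability is also at most $e^{-y}$. The same argument applies at the root. Each sample thus contributes at most $2e^{-y}$.

The total is at most $(1+2/\delta+9e^K/\delta+2T)e^{-y}\le Ae^{-y}$. ∎

**Counting bits.** Fix a non-root node $c$ and a grid value $k>K$. By (5) and (7), the probability that $(c,k)$ is sent but is not aligned is at most $e^{-(k-K)}$.

If it is aligned, trace its causes upward to an initial request $(n_0,k_0)$, where $n_0$ is $r\ge0$ steps above $c$. Then $\mathcal A_r(k_0,k)$ holds. The probability of two events occurring together is at most the geometric mean of their probabilities. Lemmas 5 and 6 therefore give
$$\begin{aligned}\Pr[(c,k)\text{ is sent}]&\le e^{-(k-K)}+\sqrt A\,e^{-(k-K)/8}\sum_{r\ge0}\lambda^{r/2}\sum_{k_0>K}e^{-(k_0-K)/24}\\&=O\big(\sqrt A\,\delta^{-3}\big)\,e^{-(k-K)/8}.\end{aligned}$$

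Let $L$ be the largest level of any request, of either sign, on the edge above $c$, with $L=K$ if there is none. Put $\ell=\log(2\Delta T/\delta)$. Both $K$ and $\log A$ are $O(\ell)$. Summing over levels gives, for an absolute constant $C_1$,
$$\Pr[L>C_1\ell+y]\le e^{-y/8}\qquad(y\ge0).$$
At most $2L/\delta$ distinct requests cross the edge. With a prefix-free code for the integers, each request and its answer take $O(\log(L/\delta))$ bits. Their expected total is thus $O(\delta^{-1}\ell^2)$. The probe and the status add $O(\log(K/\delta))$ bits, and the samples add $T$. ∎

### A.4 Theorem 2(b)

Take $T=\lceil64/\eta^2\rceil$. Let $U'_n$ be a most frequent value among node $n$'s samples, and let $U$ be a most frequent sampled word.

To find $U$, each node sends its parent the partition of $\{1,\dots,T\}$ that records which samples agree throughout its subtree. The root selects an index from a largest class, and this index is passed down the tree. The added cost is $O(T\log T)$ bits per edge.

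Condition on $Z$. Let $\mu$ be the posterior law of the target, either $X$ or $X_n$, and let $q=1-\max\mu$. The samples are conditionally independent of $X$. Hence the conditional error of a most frequent sample $\hat x$ is
$$q+E[\max\mu-\mu(\hat x)].$$

If $q\le1/4$, then $\hat x$ is the mode unless at least half the samples differ from the mode. By Chebyshev's inequality, this has probability at most $16q/T\le8q/\sqrt T$.

If $q>1/4$, let $\hat\mu$ be the empirical law of the samples. Then
$$E[\max\mu-\mu(\hat x)]\le2E\|\hat\mu-\mu\|_\infty\le2\big(E\|\hat\mu-\mu\|_2^2\big)^{1/2}\le2/\sqrt T\le8q/\sqrt T .$$

In both cases the conditional error is at most $(1+\eta)q$. Finally, $E[q]$ is the optimal error given $Z$. It is at most the benchmark because $Z$ contains $V$. ∎
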